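# Corrected sieve likelihood estimation in semiparametric regression with errors in variables: sharp dimension conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function with $p$ sieve coefficients is estimated from noisy regressors whose true values lie near a known $q$-dimensional subspace. Belomestny, Klochkov and Spokoiny obtained Fisher and Wilks expansions for this problem, with a remainder bound of order at least $(p^{3/2}+q^{1/2})(p+q)/\sqrt n$. We construct a corrected likelihood that does not use the error laws and has the same expansions, with the same information matrix and score. For the cosine sieve its remainder is of order $\sqrt{pq(p^2+\log n)/n}+\sqrt{p^5/n}$, plus approximation errors. For fixed $p$ this extends the admissible range from $q=o(n^{1/3})$ to $q=o(n/\log n)$. Lower bounds valid for all estimators show that the term $\sqrt{p^3q/n}$ cannot be reduced, and that $p^2q=O(n)$ is the threshold for the rate $\sqrt{p/n}$. For composite function estimation with Gaussian errors we find the minimax rate, up to logarithms, for every smoothness of the design.

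*Keywords:* errors in variables, Fisher expansion, Wilks expansion, critical dimension, minimax rate.

## 1 Introduction

Let the data follow the model
$$Y_i=f(X_i^*)+\varepsilon_i,\qquad Z_i=X_i^*+\sigma\nu_i,\qquad i=1,\dots,n.\tag{1.1}$$
The design $X^*\in\mathbb R^n$ is deterministic and unobserved. The errors are independent, and their laws are unknown and may vary with $i$. Belomestny, Klochkov and Spokoiny (2016), cited below as BKS, use two sieve approximations,
$$f(x)\approx f_\theta(x)=\Psi(x)^\top\theta=\sum_{m=1}^p\theta_m\psi_m(x),\qquad X^*\approx\Phi\eta,$$
where $\Phi$ is a known $n\times q$ matrix with orthonormal columns. Their Theorem 2.1 gives root-$n$ consistency and the Fisher and Wilks expansions for the Gaussian quasi maximum likelihood estimator. Even for fixed $p$, it requires $q^3=o(n)$.

The obstacle to a large $q$ is the bias caused by the curvature of $f$, studied by Amemiya and Fuller (1988). For a general linear first stage, Cattaneo, Jansson and Ma (2019) remove such a bias by the jackknife when $q=O(\sqrt n)$. Kline, Saggio and Sølvsten (2020) allow $q$ proportional to $n$ for quadratic targets.

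Corrections of a fixed order $K$ reach $q=o(n^{K/(K+1)})$. Bonhomme, Jochmans and Weidner (2024) obtain this range when the likelihood is known and each unit involves boundedly many nuisance parameters. Bonhomme, Jochmans, Newey and Weidner (2026) replace the likelihood by i.i.d. replicates, and Koltchinskii and Li (2023) treat smooth functionals of an i.i.d. model. In these works the target has fixed dimension.

We treat an arbitrary subspace with small leverages, so there need be no replicates. Both $p$ and the order of correction may grow with $n$, and we prove matching lower bounds.

Several ingredients come from earlier work:

- Corrected likelihoods go back to Stefanski (1989) and Nakamura (1990).
- Unbiased estimation of a Taylor polynomial appears in Nemirovski (2000), Koltchinskii and Li (2023) and Bonhomme et al. (2026).
- We create artificial replicates with the partition theorem of Marcus, Spielman and Srivastava (2015), iterated as in Nitzan, Olevskii and Ulanovskii (2016).

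## 2 Main results

Write $P=\Phi\Phi^\top$, $X^\circ=PX^*$ and $\lambda=\max_iP_{ii}$. In the notation of BKS, $X^\circ=\Phi\eta^*$ and $\lambda\le\mathtt v_q^2/n$, and their examples have $\lambda\asymp q/n$. Products and functions of vectors are taken coordinatewise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

Fix an order $K\in\{1,3,9,\dots\}$ with $K\lambda\le 1/40000$. By Lemma 3.1, the indices can be divided into $3K$ folds, depending only on $\Phi$, whose coordinate projections $\Pi_j$ satisfy
$$Q_j=3K\,\Phi^\top\Pi_j\Phi,\qquad\|Q_j-I\|\le100\sqrt{K\lambda}\le\tfrac12 .\tag{2.1}$$
Least squares on fold $j$ estimates the whole design:
$$X^{(j)}=S_jZ,\qquad S_j=3K\,\Phi Q_j^{-1}\Phi^\top\Pi_j .$$
Arrange the folds in three groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of size $K$. Let $\bar X^a$ be the average of $X^{(j)}$ over $j\in\mathcal G_a$.

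For a finite family $(y_j)$, let $U_k(y_j)$ be the average of all products of $k$ members with distinct indices, with $U_0=1$. For $a\ne b$ and a smooth function $\varphi$, estimate $\varphi(X^\circ)$ by
$$T_{ab}\varphi=\sum_{k=0}^K\frac{\varphi^{(k)}(\bar X^a)}{k!}\,U_k\big(X^{(j)}-\bar X^a:\ j\in\mathcal G_b\big).$$
Let $\Psi_{ab}$ be the $p\times n$ matrix with rows $T_{ab}\psi_m$. For $\vartheta\in\mathbb R^p$ put
$$G_a(\vartheta)=\operatorname{diag}f_\vartheta'(\bar X^a),\qquad W_a(\vartheta)=\{I+\sigma^2G_a(\vartheta)PG_a(\vartheta)\}^{-1}.$$
The corrected log-likelihood is
$$\mathcal L_\vartheta(\theta)=-\frac1{12}\sum_{(a,b,b')}(Y-\Psi_{ab}^\top\theta)^\top W_a(\vartheta)(Y-\Psi_{ab'}^\top\theta),$$
where the sum runs over the six permutations of $(1,2,3)$. It is quadratic in $\theta$. Define
$$\bar\theta=\arg\max\mathcal L_0,\qquad\hat{\mathcal L}=\mathcal L_{\bar\theta},\qquad\hat\theta=\arg\max\hat{\mathcal L}.$$
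If one of these quadratics is not strictly concave, its maximiser is replaced by zero.

### 2.1 Consistency and efficiency

Fix $\theta^*\in\mathbb R^p$ and numbers $A,\omega,\mathtt x\ge1$. Let $\Psi_\circ$ be the matrix with entries $\psi_m(X_i^\circ)$. The approximation errors are
$$\square=\|f(X^*)-\Psi_\circ^\top\theta^*\|+\|X^*-X^\circ\|,\qquad\delta=\max_j\|S_j(X^*-X^\circ)\|_\infty .$$
With $C_*=e(1+5\sigma)$, set
$$\rho=\sqrt{\lambda(\mathtt x+K^{-1}\log n)}+\delta,\qquad\Delta=\square+\sqrt n\,\rho\Big(\frac{C_*\omega\rho}{\sqrt K}\Big)^K,$$
$$R=\sqrt{p\mathtt x}+\Delta,\qquad\tau=\omega R\sqrt{p/n}.$$
We use the following conditions.

**(i)** $\|\psi_m^{(s)}\|_\infty\le\omega^s$ for $m\le p$ and $1\le s\le K+1$.

**(ii)** $\|f_{\theta^*}^{(s)}\|_\infty\le A\omega^{s-1}$ for $1\le s\le K+1$, and $\|f_{\theta^*}''\|_\infty\le A$.

**(iii)** The spectrum of $\Psi_\circ\Psi_\circ^\top/n$ lies in $[1/A,A]$, and $0<\sigma\le A$.

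**(iv)** $K\lambda\le1/40000$.

**(v)** All $\varepsilon_i,\nu_i$ are independent and centred, with moment generating functions at most $e^{t^2/2}$.

**(vi)** $\omega\rho\le A$ and $\tau\le c_0$, where $c_0>0$ is a small constant depending only on $A$.

**Main notations.** Let $G=\operatorname{diag}f'_{\theta^*}(X^\circ)$ and $W=(I+\sigma^2GPG)^{-1}$, and put
$$\breve D^2=\Psi_\circ W\Psi_\circ^\top,\qquad\breve\xi=\breve D^{-1}\Psi_\circ W(\varepsilon-\sigma GP\nu).$$
These are exactly the semiparametric information and score of BKS. Indeed, with $D^2_{\eta\eta}=\sigma^{-2}I+\Phi^\top G^2\Phi$, the Woodbury identity gives $W=I-G\Phi D_{\eta\eta}^{-2}\Phi^\top G$ and $G\Phi D_{\eta\eta}^{-2}=\sigma^2WG\Phi$. We have $\mathbb E\|\breve\xi\|^2\le p$, and $\breve\xi\sim N(0,I_p)$ for standard normal errors.

**Theorem 2.1.** *Assume (i)–(vi). There is a constant $C$, depending only on $A$, such that with*
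$$\diamondsuit=C\Big\{\sqrt{p\mathtt x}\,(\omega+\sqrt K)\rho+\frac{\omega p^{3/2}\mathtt x}{\sqrt n}+\Delta\Big\}$$
*the following bounds hold together with probability at least $1-60e^{-\mathtt x}$.*

- *Consistency:* $\ \|\hat\theta-\theta^*\|\le C(\sqrt{p\mathtt x}+\Delta)/\sqrt n$.
- *Fisher expansion:* $\ \|\breve D(\hat\theta-\theta^*)-\breve\xi\|\le\diamondsuit$.
- *Wilks expansion:* $\ \big|2\hat{\mathcal L}(\hat\theta)-2\hat{\mathcal L}(\theta^*)-\|\breve\xi\|^2\big|\le2\|\breve\xi\|\diamondsuit+\diamondsuit^2$.

The constants do not depend on $K$, so the order may grow with $n$.

**Corollary 2.2.** *Let $\psi_m(x)=\sqrt2\cos(2\pi mx)$. Let (iii) and (v) hold with a fixed $A$, and let $\|f'_{\theta^*}\|_\infty,\|f''_{\theta^*}\|_\infty\le A$. Suppose that*
$$\lambda+\delta^2=O(q/n),\qquad\square^2=O(p),\qquad p^4+q\log n=o(n),\qquad p^2q=O(n).$$
*Take $\log n\le K<3\log n$. Then $\|\hat\theta-\theta^*\|=O_{\mathbb P}(\sqrt{p/n})$, and for each fixed $\mathtt x$ the expansions hold with*
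$$\diamondsuit=O\Big(\sqrt{pq(p^2+\log n)/n}+\sqrt{p^5/n}+\square\Big).$$

**Discussion.** For this basis, with $\lambda\asymp q/n$ and negligible approximation errors, the conditions compare as follows.

| Conclusion | BKS, Theorem 2.1, needs | Corollary 2.2 needs |
|---|---|---|
| Rate $\sqrt{p/n}$ | $p^4+p^2q^2+q^3/p\ll n$ | $p^4+q\log n\ll n$ and $p^2q=O(n)$ |
| Fisher, $\diamondsuit\to0$ | $p^5+p^3q^2+q^3\ll n$ | $p^5+p^3q+pq\log n\ll n$ |
| Wilks, $p\diamondsuit^2\to0$ | $p^6+p^4q^2+pq^3\ll n$ | $p^6+p^4q+p^2q\log n\ll n$ |

The choice $K=1$ uses only two derivatives, as BKS do. For fixed $p$ it already allows $q=o(\sqrt n/\log n)$.

Besides the estimator, three points differ from BKS. Consistency is stated as a deviation bound. The parameter $\mathtt x$ multiplies the dimension instead of being added to it. Finally, our bound involves $\|X^*-X^\circ\|$, which BKS also control in their application, and the quantity $\delta$. By (3.1) below, $\delta\le\sqrt{6K\lambda}\,\square$ always holds.

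**Example 2.1 (repeated measurements).** Let $n=Nq$, and let $\Phi$ span the vectors that are constant on $q$ blocks of length $N$, as the Haar sieve does. Then $\lambda=q/n$, and dividing every block as evenly as possible among the folds gives (2.1). Also $\delta\le\|X^*-X^\circ\|_\infty$.

The lower bounds already hold in this example, with the cosine basis, standard normal errors and fixed $\sigma>0$. Let $\mathcal M$ be the set of pairs $(\theta^*,X^*)$ such that $X^*=X^\circ$, $\|f'_{\theta^*}\|_\infty\le1$, $\|f''_{\theta^*}\|_\infty\le1$, and $\Psi_\circ\Psi_\circ^\top/n$ has spectrum in $[1/2,2]$. Take $f=f_{\theta^*}$, so that $\square=\delta=0$.

**Theorem 2.3.** *The infima below are over all estimators.*

*(a) If $p^5\log p=o(n)$ and $p^2q/n\to\infty$, then for every $t>0$*
$$\inf_{\check\theta}\sup_{\mathcal M}\mathbb P\big(\|\check\theta-\theta^*\|\ge t\sqrt{p/n}\big)\to1 .$$

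*(b) If $p^2=o(q)$, then for some $c=c(\sigma)>0$*
$$\liminf_{n\to\infty}\inf_{\check\theta}\sup_{\mathcal M}\mathbb P\Big(\|\breve D(\check\theta-\theta^*)-\breve\xi\|\ge c\sqrt{\min(p,\,p^3q/n)}\Big)\ge\frac1{12}.$$

Thus, in the range $p^5\log p+q\log n=o(n)$, the rate $\sqrt{p/n}$ is attainable on $\mathcal M$ if and only if $p^2q=O(n)$. When $\log n\le p^2=o(q)$, the Fisher remainder of Corollary 2.2 has the smallest possible order. We do not claim that the Wilks condition is necessary.

### 2.2 Application to composite function estimation

Now let $X_i^*=g(i/n)$ in (1.1). Write $\Sigma(\beta,L)$ for the functions whose derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $L$, the last being $(\beta-\ell)$-Hölder with constant $L$. Fix $\beta>1$, $\gamma>0$, $\sigma>0$ and $L\ge11$. Let $\mathcal C$ consist of the pairs $(f,g)$ such that

**(a)** $f\in\Sigma(\beta,L)$ on $\mathbb R$ and $g\in\Sigma(\gamma,L)$ on $[0,1]$;

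**(b)** the image of Lebesgue measure under $g$ has a density that is at most $L$ on $\mathbb R$ and at least $1/L$ on $[0,1]$.

Condition (b) takes the place of the design conditions (c) and (d) of BKS. Let $\|\cdot\|_2$ be the norm of $L^2[0,1]$, and put $\epsilon_n=(\log n/n)^{\gamma/(2\gamma+1)}$. The upper bound below comes from a local version of the polynomial correction.

**Proposition 2.4.** *Under (v), there is an estimator with*
$$\sup_{\mathcal C}\mathbb E\|\hat f-f\|_2\le C\big(n^{-\beta/(2\beta+1)}+\epsilon_n^\beta+n^{-2\gamma}\big).$$
*If the $\nu_i$ are known to be standard normal, the last term can be dropped. If all errors are standard normal, then for large $n$*
$$\inf_{\check f}\sup_{\mathcal C}\mathbb E\|\check f-f\|_2\ge c\big(n^{-\beta/(2\beta+1)}+(\epsilon_n/\log n)^\beta\big).$$

**Discussion.** With Gaussian errors, the rate $n^{-\beta/(2\beta+1)}$ is attainable if $\gamma>1/(2\beta-1)$ and unattainable if $\gamma<1/(2\beta-1)$. With unknown error laws it is attained, in particular, for all $\beta>2$ and $\gamma\ge1/3$. BKS require $\gamma\ge3/2$.

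The closest other results concern generated covariates under random design (Mammen, Rothe and Schienle, 2012). For $\beta=2$, Wu et al. (2026, Section 2.1) reach this rate when the first-stage error is $o(n^{-3/10})$, which corresponds to $\gamma>3/4$. They leave minimax lower bounds open.

The term $n^{-2\gamma}$ can matter only for $\gamma<1/4$. We do not determine whether it is needed.

## 3 Proofs

Sections 3.1–3.5 prove Theorem 2.1 and its corollary. There $C,c>0$ depend only on $A$, and $c_0\le1$ is taken small enough. The remaining statements are then proved in their order of appearance.

### 3.1 Main objects

By (2.1), $S_j\Phi=\Phi$ and
$$S_jS_j^\top=3K\,\Phi Q_j^{-1}\Phi^\top\preceq6KP.\tag{3.1}$$
Hence $X^{(j)}=X^\circ+d_j+e_j$, where $d_j=S_j(X^*-X^\circ)$ and the vectors $e_j=\sigma S_j\nu$ are independent. Since $S_j=S_j\Pi_j$,
$$\|d_j\|_\infty\le\delta,\qquad K^{-1}\sum_j\|d_j\|^2\le6\square^2.\tag{3.2}$$
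Let $\bar e_a$ be the average of $e_j$ over $\mathcal G_a$. Its coordinates are sub-Gaussian with variance proxy $6\sigma^2\lambda$. As $K\rho^2\ge\lambda(\mathtt x+\log n)$, a union bound shows that
$$\Omega_a=\big\{\|\bar X^a-X^\circ\|_\infty\le(1+5\sigma)\sqrt K\rho\big\}$$
has probability at least $1-e^{-\mathtt x}$.

Fix an even integer $r\in[\mathtt x,\mathtt x+2]$. Then $r\le3\mathtt x$ and $r\lambda\le3\rho^2$.

Let $\mathbb E^\sharp$ and $\operatorname{Var}^\sharp$ refer to errors replaced by independent $N(0,8r)$ variables. For a multilinear polynomial $F=\sum_Sc_S\prod_{i\in S}\zeta_i$ in the errors, with vector or matrix coefficients, put
$$[F]^2=\mathbb E^\sharp\|F\|_F^2=\sum_S(8r)^{|S|}\|c_S\|_F^2 .$$

A centred random vector $V\in\mathbb R^n$ has *size* $s$ if $\operatorname{Var}^\sharp V\preceq s^2I$ and all diagonal entries of $\operatorname{Var}^\sharp V$ are at most $\lambda s^2$. Sizes are subadditive. Multiplying $V$ coordinatewise by a fixed vector $y$ multiplies its size by at most $\|y\|_\infty$.

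### 3.2 Auxiliary lemmas

**Lemma 3.1.** *Under (iv), a partition satisfying (2.1) exists.*

*Proof.* We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). If $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le\alpha$, it gives a partition into three sets, each with partial sum of norm at most $(3^{-1/2}+\sqrt\alpha)^2$. For $\alpha\le1$ this is at most $(1+7\sqrt\alpha)/3$. The three partial sums add up to $I$, so each lies between $(1\pm14\sqrt\alpha)I/3$.

Apply this recursively to the rows of $\Phi$, normalising each current set by its Gram matrix $B$. If $B\succeq3^{-l}I/2$ at level $l$, we may take $\alpha_l=2\cdot3^l\lambda$. The relative errors satisfy
$$s:=\sum_{l:\,3^l\le K}14\sqrt{\alpha_l}\le50\sqrt{K\lambda}\le\tfrac14 .$$
By induction, $3^lB$ lies between $(1-s)I$ and $e^sI\preceq(1+2s)I$ at every level, including the last one, where $3^l=3K$. ∎

The next inequality is a form of hypercontractivity; see Kwapień and Woyczyński (1992).

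**Lemma 3.2.** *For multilinear $F$ we have $(\mathbb E\|F\|_F^r)^{1/r}\le[F]$. In particular, $\|F\|_F\le e[F]$ with probability at least $1-e^{-\mathtt x}$.*

*Proof.* Let $\zeta'$ be an independent copy of an error $\zeta$. The tail bound $\mathbb P(|\zeta-\zeta'|>t)\le2e^{-t^2/4}$ gives $\mathbb E(\zeta-\zeta')^{2j}\le8^jj!$. Also $\binom r{2j}j!\le\binom{r/2}jr^j$. By Jensen's inequality,
$$\mathbb E(y+z\zeta)^r\le\mathbb E\{y+z(\zeta-\zeta')\}^r\le(y^2+8rz^2)^{r/2}.$$
For scalar $F=F_0+\zeta_1F_1$, Minkowski's inequality now gives $\|F\|_{L^r}^2\le\|F_0\|_{L^r}^2+8r\|F_1\|_{L^r}^2$. Induct on the number of variables. For vector or matrix $F$, apply Minkowski's inequality in $L^{r/2}$ to the sum of squared entries. ∎

From here to the end of Section 3.4, fix a permutation $(a,b,b')$, condition on the $\nu_i$ in the folds of $\mathcal G_a$, and assume $\Omega_a$. The operations $\mathbb E^\sharp$ and $[\cdot]$ act on the remaining errors only.

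**Lemma 3.3.** *Let $\|\varphi^{(s)}\|_\infty\le\kappa\omega^{s-1}$ for $1\le s\le K+1$. Then*
$$T_{ab}\varphi=\varphi(X^\circ)+\mathsf b+\varphi'(X^\circ)\bar e_b+\zeta,$$
*where $\mathsf b$ is nonrandom, $\|\mathsf b\|\le C\kappa\Delta$, and $\zeta$ is centred of size $C\kappa\omega\rho\sqrt r$. The whole centred part has size $C\kappa\sqrt r$.*

*Proof.* Put $u=X^\circ-\bar X^a$. The identity $U_k(u+y_j)=\sum_l\binom klu^{k-l}U_l(y_j)$ gives
$$T_{ab}\varphi=\sum_{l=0}^K\frac{t_l}{l!}\,U_l(d_j+e_j),\qquad t_l=\sum_{k=0}^{K-l}\frac{\varphi^{(k+l)}(\bar X^a)u^k}{k!},$$
where $j$ runs over $\mathcal G_b$.

*Coefficients.* By Taylor's theorem,
$$\|t_l-\varphi^{(l)}(X^\circ)\|_\infty\le\kappa\omega^K\frac{\|u\|_\infty^{K+1-l}}{(K+1-l)!}.$$
On $\Omega_a$ we have $e\|u\|_\infty\le C_*\sqrt K\rho$. Using $k!\ge(k/e)^k$ and $\sup_K(C_*A/\sqrt K)^{K-1}\le C$, we obtain
$$\|t_0-\varphi(X^\circ)\|\le C\kappa\Delta,\qquad\|t_1-\varphi'(X^\circ)\|_\infty\le\kappa\Big(\frac{C_*\omega\rho}{\sqrt K}\Big)^K\le C\kappa\omega\rho .$$
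For $l\ge1$, the inequality $y^k/k!\le e^{ey-k}$ gives
$$\|t_l\|_\infty\le\kappa\omega^{l-1}\big(1+e^{\,l-K-1+C_*A\sqrt K}\big)\le C\kappa e^l\omega^{l-1}.$$

*Bias.* The mean of $U_l(d_j+e_j)$ is $U_l(d_j)$. For $l\ge1$ we have $|U_l(d_j)|\le\delta^{l-1}K^{-1}\sum_j|d_j|$ coordinatewise. By (3.2),
$$\|\mathsf b\|\le C\kappa\Delta+C\kappa\square\sum_{l\ge1}\frac{e^l(\omega\delta)^{l-1}}{l!}\le C\kappa\Delta .$$

*Fluctuation.* Write $e_S=\prod_{j\in S}e_j$ and $s=|S|$. Then
$$U_l(d_j+e_j)-U_l(d_j)=\sum_{1\le|S|\le l}\alpha_Se_S,\qquad\|\alpha_S\|_\infty\le\binom ls\binom Ks^{-1}\delta^{l-s}.$$
Different $e_S$ are uncorrelated. The matrix $\operatorname{Var}^\sharp e_S$ is the entrywise product of the matrices $\operatorname{Var}^\sharp e_j\preceq CrKP$, $j\in S$.

By the Schur product theorem, the entrywise product of positive semidefinite matrices $B,B'$ has norm at most $\|B\|\max_iB'_{ii}$. So $e_S$ has squared size $(CrK)^s\lambda^{s-1}$. Since $\binom Ks\ge(K/s)^s$, the centred part of $U_l$ has squared size
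$$\sum_{s=1}^l\binom ls^2\delta^{2(l-s)}(Crs)^s\lambda^{s-1}\le C^l\,l!\,r\rho^{2l-2}.$$
In particular, $\bar e_b$ has size $C\sqrt r$. Therefore $\zeta$ has size
$$C\kappa\omega\rho\sqrt r+\kappa\sqrt r\sum_{l\ge2}\frac{C^l(\omega\rho)^{l-1}}{\sqrt{l!}}\le C\kappa\omega\rho\sqrt r .$$
The last claim follows from $\omega\rho\le A$. ∎

### 3.3 Local linear approximation of the score

Let $M$ be an $n\times n$ matrix that is fixed under the conditioning. Define
$$\mathcal H(M)=\Psi_{ab}M\Psi_{ab'}^\top-\Psi_\circ M\Psi_\circ^\top,\qquad\mathcal S(M)=\Psi_{ab}M(Y-\Psi_{ab'}^\top\theta^*).$$
Both are multilinear in the remaining errors, because the folds are disjoint.

**Lemma 3.4.** *If $\|M\|\le1$, then $[\mathcal H(M)]\le Cn\tau$, $[\mathcal S(M)]\le C\sqrt nR$, and*
$$\big[\mathcal S(M)-\Psi_\circ M(\varepsilon-G\bar e_{b'})\big]\le C\sqrt n\big(\Delta+\omega\rho\sqrt{p\mathtt x}\big).\tag{3.3}$$

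*Proof.* Lemma 3.3 with $\kappa=\omega$ gives $\Psi_{ab}=\Psi_\circ+B_b+E_b$. Here $B_b$ is nonrandom, and the rows of $E_b$ are centred of size $C\omega\sqrt r$. Moreover,
$$\|B_b\|_F\le C\omega\sqrt p\,\Delta\le C\sqrt n\,\tau,\qquad[E_b]\le C\omega\rho\sqrt{np}.$$
So $\bar\Psi_b=\Psi_\circ+B_b$ has operator norm at most $C\sqrt n$, and $[\Psi_{ab}]\le C\sqrt{np}$. The same holds for $b'$.

We repeatedly use the following fact. If $V$ is centred with $\operatorname{Var}^\sharp V\preceq s^2I$, and the matrix $F$ is independent of $V$, then $[FV]\le s[F]$.

Write
$$\mathcal H(M)=(\bar\Psi_bM\bar\Psi_{b'}^\top-\Psi_\circ M\Psi_\circ^\top)+E_bM\Psi_{ab'}^\top+\bar\Psi_bME_{b'}^\top .$$
The first term has Frobenius norm at most $Cn\tau$. Applying the fact to each row of $E_b$ or $E_{b'}$ bounds the other two terms by $C\omega p\sqrt{rn}\le Cn\tau$.

Next apply Lemma 3.3 to $f_{\theta^*}$, with $\kappa=A$ and group $b'$. It gives
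$$Y-\Psi_{ab'}^\top\theta^*=\mu+\chi,\qquad\chi=\varepsilon-G\bar e_{b'}-\zeta .$$
Here $\mu$ is nonrandom with $\|\mu\|\le C\Delta$, the vector $\zeta$ has size $C\omega\rho\sqrt r$, and $\operatorname{Var}^\sharp\chi\preceq CrI$. Also $\chi$ is independent of $E_b$. The difference in (3.3) equals
$$\bar\Psi_bM\mu+E_bM\mu+(B_b+E_b)M\chi-\Psi_\circ M\zeta .$$
Up to a constant factor, the norms $[\cdot]$ of the four terms are at most
$$\sqrt n\,\Delta,\qquad\omega\sqrt{pr}\,\Delta,\qquad\omega\sqrt{pr}\,\Delta+\omega\rho\sqrt{npr},\qquad\omega\rho\sqrt{npr}.$$
Since $\omega\sqrt{pr}\le C\tau\sqrt n$, (3.3) follows. Adding $[\Psi_\circ M(\varepsilon-G\bar e_{b'})]\le C\sqrt{npr}$ gives the bound on $\mathcal S(M)$. ∎

### 3.4 Local perturbation of the weights

The pilot $\bar\theta$ depends on all the data, so we need bounds that are uniform in $\vartheta$. Write $W_a=W_a(\theta^*)$.

**Lemma 3.5.** *Let $C_1$ depend only on $A$. With conditional probability at least $1-2e^{-\mathtt x}$, all $\vartheta$ with $\|\vartheta-\theta^*\|\le C_1R/\sqrt n$ satisfy*
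$$\|\mathcal H(W_a(\vartheta)-W_a)\|\le Cn\tau^2,\qquad\|\mathcal S(W_a(\vartheta)-W_a)\|\le C\sqrt nR\tau .$$

*Proof.* Put $v=\vartheta-\theta^*$. By (i) and (ii),
$$W_a(\vartheta)^{-1}=W_a^{-1}+\sum_mv_mN_m+\sum_{m,m'}v_mv_{m'}N_{mm'},$$
with $\|N_m\|\le C\omega$ and $\|N_{mm'}\|\le C\omega^2$. Expand the inverse in a Neumann series. We have $\|W_a\|\le1$, and a word of length $k$ can be cut into pieces of length one or two in at most $2^k$ ways. Therefore
$$W_a(\vartheta)-W_a=\sum_{k\ge1}\ \sum_{\mathbf m\in\{1,\dots,p\}^k}v_{m_1}\cdots v_{m_k}M_{\mathbf m},\qquad\|M_{\mathbf m}\|\le(C\omega)^k .$$
The matrices $M_{\mathbf m}$ are fixed under the conditioning. The series converges absolutely because $\omega\sqrt p\,\|v\|\le C_1\tau$ is small.

By linearity of $\mathcal S$ and the Cauchy–Schwarz inequality,
$$\sup_\vartheta\|\mathcal S(W_a(\vartheta)-W_a)\|\le\sum_{k\ge1}\Big(\frac{C_1R}{\sqrt n}\Big)^k\Big(\sum_{\mathbf m}\|\mathcal S(M_{\mathbf m})\|^2\Big)^{1/2}.$$
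By Lemmas 3.2 and 3.4, the right side has $L^r$ norm at most $C\sqrt nR\sum_{k\ge1}(C\tau)^k\le C\sqrt nR\tau$. Markov's inequality gives the bound for $\mathcal S$. The same argument applies to $\mathcal H$, with $n\tau$ in place of $\sqrt nR$. ∎

### 3.5 Proof of Theorem 2.1 and Corollary 2.2

Let $\operatorname{av}$ denote the average over the six permutations. Then
$$\nabla\mathcal L_\vartheta(\theta^*)=\operatorname{av}\mathcal S(W_a(\vartheta)),\qquad-\nabla^2\mathcal L_\vartheta=\operatorname{av}\big\{\Psi_\circ W_a(\vartheta)\Psi_\circ^\top+\mathcal H(W_a(\vartheta))\big\}.$$
We work on $\Omega_1\cap\Omega_2\cap\Omega_3$ and convert bounds on $[\cdot]$ into deviation bounds by Lemma 3.2. The argument discards eight events for each permutation and one further event, each of probability at most $e^{-\mathtt x}$. The total failure probability is below $60e^{-\mathtt x}$.

*The pilot.* We have $W_a(0)=I$. Lemma 3.4 and (iii) give $-\nabla^2\mathcal L_0\succeq cnI$ and $\|\nabla\mathcal L_0(\theta^*)\|\le C\sqrt nR$. Hence $\|\bar\theta-\theta^*\|\le C_1R/\sqrt n$, and Lemma 3.5 applies to $\vartheta=\bar\theta$.

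*Consistency.* We have $\|G_a(\bar\theta)-G_a(\theta^*)\|\le C\tau$. The bound on $f''_{\theta^*}$ gives $\|G_a(\theta^*)-G\|\le C\sqrt K\rho$. The matrices $W_a(\bar\theta)$, $W_a$ and $W$ all lie between $cI$ and $I$. By the resolvent identity,
$$\|W_a(\bar\theta)-W_a\|\le C\tau,\qquad\|W_a-W\|\le C\min(1,\sqrt K\rho).\tag{3.4}$$
Put $\hat H=-\nabla^2\hat{\mathcal L}$ and $\hat s=\nabla\hat{\mathcal L}(\theta^*)$. Lemma 3.4 with $M=W_a$ and Lemma 3.5 give
$$\hat H\succeq cnI,\qquad\|\hat s\|\le C\sqrt nR,\qquad\|\hat H-\breve D^2\|\le Cn\{\tau+\min(1,\sqrt K\rho)\}.\tag{3.5}$$
So $\hat\theta-\theta^*=\hat H^{-1}\hat s$ has norm at most $CR/\sqrt n$.

*The score.* By (3.4),
$$[\Psi_\circ(W_a-W)(\varepsilon-G\bar e_{b'})]\le C\sqrt{np\mathtt x}\,\sqrt K\rho .$$
Next, $\operatorname{av}\bar e_{b'}=\sigma\bar S\nu$ with $\bar S=(3K)^{-1}\sum_jS_j$. Since $\bar S-P=\Phi\sum_j(Q_j^{-1}-I)\Phi^\top\Pi_j$, (2.1) gives
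$$(\bar S-P)(\bar S-P)^\top=\frac1{3K}\,\Phi\sum_j(I-Q_j)^2Q_j^{-1}\,\Phi^\top\preceq CK\lambda P .$$
Thus, without conditioning, $[\Psi_\circ WG(\bar S-P)\nu]\le C\sqrt{np\mathtt x}\,\sqrt K\rho$. Combining these two bounds with (3.3) and Lemma 3.5,
$$\|\hat s-\breve D\breve\xi\|\le C\sqrt n\big\{\sqrt{p\mathtt x}\,(\omega+\sqrt K)\rho+\tau R+\Delta\big\}.$$
From $R^2\le p\mathtt x+2R\Delta$ we get $\tau R\le\omega p^{3/2}\mathtt x/\sqrt n+2\Delta$. As $\breve D^2\succeq cnI$, it follows that
$$\|\breve D^{-1}\hat s-\breve\xi\|\le\diamondsuit/2.\tag{3.6}$$

*Fisher and Wilks expansions.* We have
$$\breve D(\hat\theta-\theta^*)-\breve D^{-1}\hat s=\breve D^{-1}(\breve D^2-\hat H)(\hat\theta-\theta^*).$$
By (3.5), its norm is at most $C(\tau R+\sqrt{p\mathtt x}\sqrt K\rho+\Delta)\le\diamondsuit/2$. With (3.6), this proves the Fisher expansion.

Since $\hat{\mathcal L}$ is quadratic,
$$2\hat{\mathcal L}(\hat\theta)-2\hat{\mathcal L}(\theta^*)=(\breve D^{-1}\hat s)^\top\breve D(\hat\theta-\theta^*).$$
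Both factors are within $\diamondsuit$ of $\breve\xi$, which proves the Wilks expansion. ∎

*Proof of Corollary 2.2.* Take $\omega=9p$. Then (i) holds, and (ii) follows from Bernstein's inequality $\|f_{\theta^*}^{(s)}\|_\infty\le(2\pi p)^{s-1}\|f'_{\theta^*}\|_\infty$. Also $K\lambda\to0$.

For fixed $\mathtt x$ we have $\rho=O(\sqrt{q/n})$, so $\omega\rho\le A$ after enlarging $A$. For large $n$,
$$\Delta-\square\le A\sqrt n\,(C/\sqrt{\log n})^{\log n}\le1/n .$$
Hence $R=O(\sqrt p)$ and $\tau=O(p^2/\sqrt n)\to0$. Theorem 2.1 applies. ∎

### 3.6 Proof of Theorem 2.3

Constants may now depend on $\sigma$ and $t$. We use the Salem–Zygmund inequality (Kahane, 1985, Chapter 6). For independent random signs or standard normal variables $\zeta_k$ and $d\ge2$, it states that
$$\mathbb E\sup_y\Big|\sum_{k=1}^d\zeta_ke^{\mathrm iky}\Big|\le C\sqrt{d\log d}.\tag{3.7}$$

Draw the block values $x_1,\dots,x_q$ of the design independently from $N(0,1)$. The block means $(\bar Y_j,\bar Z_j)$ are sufficient. Given $Z$, the $x_j$ are independent $N(z_j,s^2)$ variables, where
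$$s^2=\frac{\sigma^2\lambda}{1+\sigma^2\lambda}\asymp\frac qn,\qquad z_j\sim N(0,1-s^2).$$
Let $(x_j')$ be a second draw from this conditional law, independent of $(x_j)$ and $\varepsilon$ given $Z$.

Put $\Gamma=\Psi_\circ\Psi_\circ^\top/n=q^{-1}\sum_j\Psi(x_j)\Psi(x_j)^\top$. The density of $x_j$ modulo 1 is within $10^{-8}$ of 1, and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le4p^2/q$. In case (a) we have $p\to\infty$ and $q/p^3\to\infty$. So in both cases $\Gamma$ has spectrum in $[1/2,2]$ with probability tending to one.

*(a)* Consider the vectors with $\theta_m=\pm3t/\sqrt n$ for the $d=\lceil p/2\rceil$ indices $m>p/2$, and $\theta_m=0$ otherwise. By (3.7), at least half of them satisfy
$$\|f_\theta\|_\infty\le C\sqrt{(p\log p)/n}.$$
For these, Bernstein's inequality and $p^5\log p=o(n)$ give $\|f_\theta'\|_\infty,\|f_\theta''\|_\infty\le1$ for large $n$. Also $N\|f_\theta\|_\infty^2\le1$.

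A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ sign vectors. Greedy selection therefore yields at least $e^{d/8}/2$ of these vectors, at pairwise distances greater than $2t\sqrt{p/n}$.

Let $\mathbb Q_\theta$ be the law of $(\bar Y_1,\bar Z_1)$ with $x_1$ integrated out. A Gaussian integration and the inequality $e^y-1\le y+y^2$ for $|y|\le1$ give
$$\chi^2(\mathbb Q_\theta,\mathbb Q_0)=\mathbb Ee^{Nf_\theta(x_1)f_\theta(x_1')}-1\le N\,\mathbb E\big\{\mathbb E(f_\theta(x_1)\mid Z)\big\}^2+N^2\|f_\theta\|_\infty^4 .$$
The conditional expectation equals $\sum_m\theta_me^{-2\pi^2m^2s^2}\psi_m(z_1)$, and $z_1$ modulo 1 has a bounded density. Hence the Kullback–Leibler divergence for the whole sample is at most
$$q\,\chi^2(\mathbb Q_\theta,\mathbb Q_0)\le Cpe^{-\pi^2p^2s^2}+C(p\log p)^2/q=o(p).$$
By Fano's inequality, every rule for identifying the selected vector has average error probability $1-o(1)$. Designs outside $\mathcal M$ have probability $o(1)$, so (a) follows.

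*(b)* Take $\theta^*=0$. Let $F$ have columns $q^{-1/2}\Psi(x_j)$, so that $\Gamma=FF^\top$. Define $F',\Gamma'$ in the same way from $x'$. The vector $\xi=(\sqrt N\,\bar Y_j)_{j\le q}$ is standard normal and independent of $(x,x',Z)$. If $\Gamma\succeq I/2$, then
$$\|\breve D\check\theta-\breve\xi\|\ge2^{-1/2}\|\sqrt n\,\check\theta-\Gamma^{-1}F\xi\|.\tag{3.8}$$

The variables $x_1+x_1'$ and $x_1-x_1'$ are independent and normal, with variances $4-2s^2$ and $2s^2$. The formula for a difference of cosines gives
$$v^2:=\mathbb E\|\Psi(x_1)-\Psi(x_1')\|^2=2\sum_{m\le p}\big(1-e^{-2\pi^2m^2(4-2s^2)}\big)\big(1-e^{-4\pi^2m^2s^2}\big)\asymp\min(p,\,p^3q/n).$$
Since $\|\Psi(x_1)-\Psi(x_1')\|^2\le Cp\min\{1,p^2(x_1-x_1')^2\}$, the corresponding fourth moment is at most $Cv^4$. By Chebyshev's inequality, $\|F-F'\|_F/v\to1$ in probability.

The matrix $\Gamma-\Gamma'$ is an average of $q$ independent centred matrices, so $\mathbb E\|\Gamma-\Gamma'\|_F^2\le8pv^2/q=o(v^2)$. Consequently
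$$M:=\Gamma^{-1}F-\Gamma'^{-1}F'=\Gamma^{-1}\{F-F'+(\Gamma'-\Gamma)\Gamma'^{-1}F'\}$$
satisfies $\|M\|_F\ge v/4$ with probability tending to one.

Given $M$, the variable $\|M\xi\|^2$ has mean $\|M\|_F^2$ and second moment at most $3\|M\|_F^4$. By the Paley–Zygmund inequality, $\|M\xi\|\ge v/8$ with probability at least $3/16-o(1)$. On that event, $\sqrt n\,\check\theta$ is at distance at least $v/16$ from one of $\Gamma^{-1}F\xi$ and $\Gamma'^{-1}F'\xi$.

The triples $(Y,Z,x)$ and $(Y,Z,x')$ have the same law. So the first alternative has probability at least $3/32-o(1)$, and (3.8) proves (b). ∎

### 3.7 Proof of Proposition 2.4: upper bound

From now on, constants depend on $\beta,\gamma,L,\sigma$, and $n$ is large. The estimator is a local form of the instrumental variable method for polynomial measurement error models (Hausman et al., 1991).

Compute a local polynomial estimator $\hat g$, of degree $\lceil\gamma\rceil-1$ and bandwidth $\epsilon_n^{1/\gamma}$, from the $Z_i$ with odd $i$. Its bias is $O(\epsilon_n)$, and its squared weights sum to $O(\epsilon_n^2/\log n)$ (Tsybakov, 2009, Section 1.6). By (v), $\max_i|\hat g(i/n)-g(i/n)|\le C\epsilon_n$ with probability at least $1-1/n$. Condition on the odd observations and assume this event.

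Cut the even indices into consecutive cells $J$ of $\ell=\lceil\beta\rceil-1$ elements, discarding any remainder. Let $\bar Y_J$ be the cell mean, and let $x_J$ be the value of $\hat g(i/n)$ at the first index of $J$. Put $h=\max(n^{-1/(2\beta+1)},C_2\epsilon_n)$ with a large constant $C_2$.

Fix $x\in[0,1]$. All sums below run over the cells with $|x_J-x|\le h$. Define
$$V_J=\big(h^{-k}(x_J-x)^k\big)_{k=0}^\ell,\qquad\hat V_J=\big(h^{-k}U_k(Z_i-x:\ i\in J)\big)_{k=0}^\ell .$$
Solve $\sum_JV_J(\bar Y_J-\hat V_J^\top\hat b)=0$, and let $\hat f(x)$ be $\hat b_0$ clipped to $[-L,L]$. If the system is singular, put $\hat f(x)=0$.

*The matrix.* Each cell corresponds to a time interval of length $2\ell/n$, on which $|g-x_J|\le C\epsilon_n$. By (b), an interval of length $y\ge C\epsilon_n$ contains at most $Cny$ points $x_J$. If it lies in $[0,1]$, it contains at least $cny$ of them.

Choose $\ell+1$ subintervals of $[x-h,x+h]\cap[0,1]$, with lengths and gaps equal to $h/(2\ell+1)$. By Lagrange interpolation, a polynomial of degree at most $\ell$ in $(\cdot-x)/h$ with unit coefficient vector has modulus at least $c$ throughout one of them. Hence $\sum_JV_JV_J^\top\succeq cnhI$.

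Further, $\|\mathbb E\hat V_J-V_J\|\le C\epsilon_n/h\le C/C_2$. The vectors $\hat V_J$ are independent, with $L^k$ norms at most $C_kh^{-\ell}$ for every $k$. By the Marcinkiewicz–Zygmund inequality, the centred part of $(nh)^{-1}\sum_JV_J\hat V_J^\top$ has $L^k$ norm at most
$$C_kh^{-\ell}(nh)^{-1/2}\le C_kh^{\beta-\ell}.$$
This decays as a power of $n$. Taking $C_2$ and $k$ large, the matrix has smallest singular value at least $c$ with probability $1-O(1/n)$.

*The residuals.* Put $b_k^*=h^kf^{(k)}(x)/k!$ and $y_i=X_i^*-x$. The residuals $\bar Y_J-\hat V_J^\top b^*$ are independent and have bounded variances. Their means are
$$O(h^\beta)+\sum_{k\le\ell}\frac{f^{(k)}(x)}{k!}\Big\{\frac1\ell\sum_{i\in J}y_i^k-U_k(y_i:\ i\in J)\Big\}.$$
The polynomial in braces and its gradient vanish when the $y_i$ coincide. It is therefore $O(\max_{i,i'\in J}|y_i-y_{i'}|^2)=O(n^{-2\min(\gamma,1)})$. It follows that
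$$\mathbb E|\hat f(x)-f(x)|^2\le C\{h^{2\beta}+(nh)^{-1}+n^{-4\gamma}+n^{-1}\}.$$
Integration over $x$ gives the first claim.

For standard normal $\nu_i$, replace $U_k$ by $\ell^{-1}\sum_{i\in J}\sigma^kH_k((Z_i-x)/\sigma)$, where $H_k$ is the monic Hermite polynomial for the standard normal law. This statistic has mean $\ell^{-1}\sum_{i\in J}y_i^k$. The term in braces disappears, and the rest of the proof is unchanged. ∎

### 3.8 Proof of Proposition 2.4: lower bound

The choice $g(t)=t$ gives the classical bound $cn^{-\beta/(2\beta+1)}$ (Tsybakov, 2009, Section 2.6). It dominates the other term when $\gamma\ge1$, so let $\gamma<1$. We compare
$$f_\pm(x)=\pm\alpha\sin(\omega x),\qquad\omega=C_3\epsilon_n^{-1}\log n,\qquad\alpha=\omega^{-\beta},$$
where $C_3\ge1$ is chosen below. Both functions lie in $\Sigma(\beta,L)$, and $\|f_+-f_-\|_2\ge\alpha$.

*A prior on $g$.* Let $N=\lceil\epsilon_n^{-2}\log n\rceil$, $w=N/n$, and $t_j=jw$ for $0\le j\le\lceil1/w\rceil$. Then $w^\gamma\ge\epsilon_n$ and $w=o(\epsilon_n)$. Let $g$ interpolate linearly the values
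$$g(t_j)=t_j+4(-1)^j\epsilon_n+\zeta_j,$$
with independent $\zeta_j\sim N(0,\epsilon_n^2/(4\log n))$. With probability $1-o(1)$, all $|\zeta_j|\le\epsilon_n$.

On this event, increments of $g(t)-t$ over a distance $y$ are at most $10\epsilon_n\min(1,y/w)\le10y^\gamma$. So $g\in\Sigma(\gamma,11)$. The image of $[t_{j-1},t_j]$ contains $[t_j-2\epsilon_n,t_j+2\epsilon_n]$ and lies in $[t_j-6\epsilon_n,t_j+6\epsilon_n]$. Summing the contributions of the linear pieces, the density in (b) is at most 4, and at least $1/7$ on $[0,1]$. Thus $(f_\pm,g)\in\mathcal C$.

By Le Cam's two-point argument, it now suffices to show that the two mixture laws of $(Y,Z)$ have total variation distance $o(1)$.

*Conditioning on $Z$.* The mean of $Z$ is affine in $\zeta$. The matrix of its linear part is nonnegative, with row sums 1 and column sums at most $N$, so its squared norm is at most $N$. Hence the Gaussian law of $\zeta$ given $Z$ has covariance at least $s^2I$, where
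$$s^{-2}=4\epsilon_n^{-2}\log n+N/\sigma^2\le C\epsilon_n^{-2}\log n .$$
We may therefore write $\zeta=\zeta'+s\xi$, with $\xi$ standard normal and independent of $(Z,\zeta')$. The law of $(Z,\zeta')$ does not depend on the sign of $f$, and we condition on this pair.

*Erasing most blocks.* This step uses the erasure idea of the information-percolation method (Polyanskiy and Wu, 2020). Divide $Y$ into the blocks of $N$ observations between consecutive knots. Complete the last block with additional responses, which can only increase the distance.

Given $\xi$, each block is $N(\mu,I_N)$, with $\mu$ of the form $(\alpha\sin(y+zk))_{k\le N}$. Let $\phi$ be the standard normal density on $\mathbb R^N$, and let $\underline\phi=\inf_\mu\phi(\cdot-\mu)$ over all such $\mu$. By Jensen's inequality and (3.7),
$$\varpi:=1-\int\underline\phi\le\mathbb E\sup_\mu\big(\|\mu\|^2/2-\mu^\top\varepsilon\big)\le N\alpha^2/2+C\alpha\sqrt{N\log N}\le n^{-c}.$$
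The last step uses $\alpha\le\epsilon_n^\beta$ and $\beta>1$. The exponent $c$ does not depend on $C_3$.

We can thus generate $Y$ as follows. Independently of everything else, declare each block open with probability $\varpi$. Draw an open block from the density $\{\phi(\cdot-\mu)-\underline\phi\}/\varpi$. Draw a closed block from $\underline\phi/(1-\varpi)$, which does not depend on $\mu$.

Fix an integer $k_0>1/c$. The probability that some $k_0$ consecutive blocks are all open is at most $n\varpi^{k_0}=o(1)$. Condition on a set of open blocks with no such run.

*Randomising the phase.* Distinct maximal runs of open blocks involve disjoint sets of at most $k_0$ knots. For each run, let $\bar\xi$ be the average of $\xi_j$ over its knots. It is independent of the differences $\xi_j-\bar\xi$, on which we also condition.

The means within the run are then $\pm\alpha\sin(y_i+\omega s\bar\xi)$ with fixed $y_i$. The phases $\omega s\bar\xi$ of different runs are independent. Each is normal with variance at least $\omega^2s^2/k_0$, and this exceeds $4\log n$ when $C_3$ is large.

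By the Fourier series of the wrapped normal density, each phase modulo $2\pi$ is within total variation distance $\sum_{l\ge1}n^{-2l^2}\le2n^{-2}$ of the uniform law. There are at most $n$ runs, so making all phases uniform changes the law of $Y$ by at most $2/n$. With uniform phases the two signs give the same law, because a change of sign is a phase shift by $\pi$.

The distance between the mixtures is therefore $o(1)$, and the minimax risk is at least $c\alpha\ge c'(\epsilon_n/\log n)^\beta$. ∎
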